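# Multiple Infection Sources Identification Beyond the Maximum Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Which nodes started a cascade that ended with a given set of $k$ infected nodes? Nguyen, Ghosh, Mayo and Dinh look for a source set whose cascade has the smallest expected symmetric difference from the observation. Their algorithm has approximation ratio $2\Delta/(1-\epsilon)^2$, where $\Delta$ is the largest number of infected nodes able to reach one node.

We give a randomized algorithm, RAS, with two stronger guarantees. It applies to general graphs under any model with independent arc delays, including SI and IC, and takes polynomial time when the optimum is at least inverse polynomial. First, its ratio is at most $(1+\epsilon)\lambda$, for a parameter $\lambda$ bounded by the largest *mean* number of infected nodes that reach an infected node, and by the largest *median* plus one. For every integer $\lambda\ge4$, achieving a constant ratio below $\lambda$ is NP-hard. Second, if $\Delta=k^\alpha$, its ratio is at most $\Delta^{1-\alpha/2}$ up to polylogarithmic factors. For $\Delta=k^{1/3}$, the best previous exponent of $k$ drops from $1/3$ to $13/48$. The second guarantee also holds for Red-Blue Set Cover with $k$ sets when each red element lies in at most $\Delta$ of them.

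## 1. Introduction

After a rumor or a virus has spread through a network, often the only evidence is the set $V_I$ of nodes it reached. The Infection Sources Identification (ISI) problem asks for a set of sources, of unknown size, whose cascade reproduces $V_I$ as closely as possible in expectation.

Nguyen et al. [1] gave the first guarantee for ISI on general graphs. Their algorithm SISI samples reverse reachable (RR) sets, each listing the infected nodes that reach a random node. It then solves a covering problem on the sample. The resulting ratio is $2\Delta/(1-\epsilon)^2$, where $\Delta$ is the maximum size of an RR set. Applying the later algorithm of Chlamtáč, Makarychev and Vakilian [2] to the sample gives $\tilde O(k^{1/3})$, where $k=|V_I|$. To our knowledge, the smaller of these two bounds is the best known order of approximation.

There are two obstacles to doing better.

- A rare, very large RR set determines $\Delta$. Such sets cannot simply be discarded, because the optimum may itself consist of rare events.
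- No ratio that depends on $\Delta$ alone can be below $\Delta-1$ for $\Delta\ge5$, unless NP $\subseteq$ BPP (Theorem 1). Any substantial gain must use other features of the instance.

Our algorithm RAS (Round and Spread) uses two such features: the independence of transmissions, and the limited number of sources. Our contributions are as follows. The ISI guarantees assume independent arc delays and an optimum $OPT>0$. They hold with probability $1-\delta$, in time polynomial in the network size, $1/\epsilon$, $\log(1/\delta)$ and $1/OPT$.

- **Typical size replaces maximum size.** RAS has ratio $(1+\epsilon)\lambda$ with $\lambda\le\Delta$. The parameter $\lambda$ is at most the largest mean RR-set size of an infected node, and at most the largest median plus one. It can be constant while $\Delta=k$.
- **A matching lower bound.** For each integer $\lambda\ge4$, every constant ratio below $\lambda$ is NP-hard.
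- **A polynomial gain over $\Delta$.** RAS also has ratio $O(\Psi\log^3N)$, where $N$ is the number of samples and
$$
\Psi=\min_{1\le j\le 2k}\ \min\left\{\Big(s\,\Delta^{\binom j2}\Big)^{1/\binom{j+1}2},\ \Big(k\,\Delta^{\binom j2}\Big)^{1/\left(\binom{j+1}2+1\right)}\right\}.\tag{1}
$$
Here $s$ is the size of an optimal source set (taken to be at least 1), which the algorithm does not know. If $\Delta=k^\alpha$, then $\Psi\le\Delta^{1-\alpha/2}$. For fixed $0<\alpha<4/9$, $\Psi$ is polynomially smaller than both $\Delta$ and $k^{1/3}$.

**Related works.** One line of work estimates sources statistically, beginning with Shah and Zaman [3]. Another treats the task as optimization. Lappas et al. [4] introduced the symmetric-difference objective with a prescribed number of sources, and Bulteau et al. [5] studied its complexity. Tong et al. [6] obtained a 3-approximation for a different, distance-based objective.

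On a fixed sample, ISI is Positive-Negative Partial Set Cover [7], a variant of Red-Blue Set Cover [8]. Ratio $\Delta$ follows from submodular-cost covering [9, 10]. In terms of the number $k$ of sets, the $\tilde O(\sqrt k)$ ratio of [11] was improved to $\tilde O(k^{1/3})$ in [2], which also handles partial covering. Kar, Saha and Sahu [12] give an approximation scheme for bounded frequency, with running time exponential in the number of chosen sets.

Several of our tools come from earlier work. Threshold rounding for submodular costs appears in [10]. Srinivasan [13] applied correlation inequalities to the random choices of a rounding algorithm, whereas we apply Harris's inequality [14] to the input. Growing a set from a guessed vertex and paying in advance for high-degree elements are ideas from [15, 16, 2]. In particular, the case $j=2$ of (1) is close to the argument of [2]. Short random walks play a similar role in small-set expansion [17]. We also use Rosenthal's harmonic potential [18] and a flow argument in the style of Goldberg [19]. The new steps are the rounding analysis in Lemmas 2 and 3 and the growth estimate in Lemma 6, which can be iterated any number of times.

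**Organization.** Section 2 defines the problem and proves the lower bounds. Section 3 develops RAS, and Section 4 analyzes its ratio and running time. Section 5 compares the guarantees, and Section 6 concludes.

## 2. Models and Problem Definition

The network is a directed graph $G=(V,E)$ with a nonempty set $V_I\subseteq V$ of observed infected nodes.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $n,\ k$ | Numbers of nodes and of infected nodes |
| $R(v)$ | Random RR set of node $v$ |
| $\Delta,\ \lambda$ | Maximum and typical RR-set size |
| $F(S)$ | Expected symmetric difference of $S$ |
| $S^*,\ OPT,\ s$ | An optimal set, its value, and $\max\{1,\lvert S^*\rvert\}$ |
| $N,\ L$ | Number of samples, and $1+\ln(N+k)$ |
| $H(t)$ | Harmonic number, with $H(0)=0$ |
| $y^+,\ y^-$ | $\max\{y,0\}$ and $\max\{-y,0\}$ |

### 2.1 Infection Model

Each arc has an independent random delay in $\{1,2,\dots\}\cup\{\infty\}$, which we can sample efficiently. A horizon $\tau\le\infty$ is given. Node $u$ *reaches* $v$ if some path from $u$ to $v$ has finite total delay at most $\tau$. Every node reaches itself.

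The **Susceptible-Infected (SI)** model has geometric delays with parameter $\beta$. In the **Independent Cascade (IC)** model, an arc has delay 1 with its transmission probability and delay $\infty$ otherwise.

The RR set of $v\in V$ is $R(v)=\{u\in V_I: u\text{ reaches }v\}$. We let $\Delta$ be the largest size that any $R(v)$ takes with positive probability.

### 2.2 Problem Formulation

**Definition 1 (ISI [1]).** Find $S\subseteq V_I$ minimizing
$$
F(S)=\sum_{v\in V_I}\Pr[R(v)\cap S=\emptyset]+\sum_{v\notin V_I}\Pr[R(v)\cap S\ne\emptyset].
$$

As in [1], we assume $OPT>0$.

**Definition 2 (Typical size).** For $x,r\ge1$, let
$$
\varphi_x(r)=\begin{cases}r-x,&r\le x,\\ (r-x)/r,&r>x.\end{cases}
$$
Then $\lambda$ is the least $x\ge1$ such that $\mathbb E\,\varphi_x(|R(v)|)\le0$ for every $v\in V_I$.

The function $\varphi_x(r)$ is continuous, increasing in $r$ and decreasing in $x$. The value $x=\Delta$ satisfies the condition, so $\lambda$ exists.

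**Lemma 1.** *We have $\lambda\le\max_{v\in V_I}\mathbb E|R(v)|\le\Delta$. Moreover, if $\Pr[|R(v)|\le q]\ge p>0$ for all $v\in V_I$, then $\lambda\le q+(1-p)/p$.*

*Proof.* The first claim follows from $\varphi_x(r)\le r-x$. For the second, put $x=q+(1-p)/p$. Then $\varphi_x(r)\le-(1-p)/p$ for $r\le q$, and $\varphi_x(r)\le1$ for all $r$. The expectation is therefore at most $-(1-p)+(1-p)=0$. ∎

Taking $p=1/2$ gives the bound of median plus one.

### 2.3 Hardness and Inapproximability

We use the following result [20, Theorem 1.6 and Remark 1.8]. For every integer $d\ge4$ and every $\zeta>0$, unweighted vertex cover in $d$-uniform hypergraphs is NP-hard to approximate within $d-\zeta$.

**Theorem 1.** *Fix an integer $d\ge4$ and $\zeta>0$. In the SI model with $\beta=\tau=1$ and $OPT\ge1$, it is NP-hard to approximate ISI within $d-\zeta$ on each of these classes:*

1. *instances with $\lambda=d$;*
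2. *instances with $\Delta=d+1$.*

*Proof.* Take a $d$-uniform hypergraph with vertex set $U$ and at least one edge. Fix a vertex $\pi(e)$ in each edge $e$. In both constructions, the infected nodes are a hub $o$, the vertices of $U$, and a node $v_e$ for each edge $e$. For each $u\in U$, add an uninfected node $\bar u$ and the arcs $o\to u$ and $u\to\bar u$.

*Class 1.* Add arcs $u\to v_e$ for $u\in e\setminus\{\pi(e)\}$, and the arc $v_e\to\overline{\pi(e)}$. RR sets are deterministic, and the largest one belonging to an infected node has size $d$. Hence $\lambda=d$.

A vertex cover $C$ gives the source set $\{o\}\cup C\cup\{v_e:\pi(e)\in C\}$, whose cost is $|C|$. Conversely, given $S$, let
$$
C=\{u: S\text{ reaches }\bar u\}\cup\{\pi(e): S\text{ does not reach }v_e\}.
$$
Then $|C|\le F(S)$. A source that reaches $v_e$ also reaches $\bar u$ for some $u\in e$, so $C$ is a vertex cover.

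*Class 2.* Instead, add arcs $u\to v_e$ for all $u\in e$, and give each $v_e$ its own uninfected out-neighbor. Now $\Delta=d+1$.

A vertex cover $C$ gives the source set $\{o\}\cup C$, whose cost is $|C|$. Conversely, given $S$, start with $S\cap U$ and add $\pi(e)$ whenever $v_e$ is in $S$ or is not reached. This is a vertex cover of size at most $F(S)$.

Both reductions preserve the optimum and the approximation ratio. ∎

## 3. Sampling-based RAS Algorithm

**Outline.** RAS samples RR sets (Subsection 3.1) and computes two solutions. One comes from rounding a linear program (Subsection 3.2). The other comes from greedy covering over candidate sets found by spreading mass through the sample (Subsections 3.3 and 3.4). Subsection 3.5 combines them.

### 3.1 Reverse Infection Sampling

We use the sampling scheme of [1], which builds on [21]. A sample is obtained by choosing $v\in V$ uniformly, drawing fresh delays, and computing $R(v)$ by shortest paths. The sample is *blue* if $v\in V_I$ and *red* otherwise. Blue samples are nonempty.

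Given $N$ independent samples, let $\mathcal B$ and $\mathcal R$ be the multisets of blue samples and of nonempty red samples. Copies are treated as distinct. Let $b(S)$ count the blue samples disjoint from $S$, and let $\rho(S)$ count the red samples that meet $S$. The sample cost $c(S)=b(S)+\rho(S)$ satisfies
$$
\mathbb E\,c(S)=\frac NnF(S).\tag{2}
$$

The next lemma says that missing a fixed source set can only bias an RR set towards being small.

**Lemma 2.** *For every $S\subseteq V_I$ and $v\in V_I$,*
$$
\mathbb E\big[\varphi_\lambda(|R(v)|)\,\mathbf 1\{R(v)\cap S=\emptyset\}\big]\le0.
$$

*Proof.* Harris's inequality [14] states that a bounded nonincreasing function and a bounded nondecreasing function of independent random variables have nonpositive covariance. Increasing a delay can only shrink $R(v)$. Thus the first factor is nonincreasing in the delays and the second is nondecreasing. The expectation is at most $\mathbb E\,\varphi_\lambda(|R(v)|)\cdot\Pr[R(v)\cap S=\emptyset]\le0$. ∎

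### 3.2 Threshold Rounding

Consider the relaxation
$$
\mathrm{LP}=\min_{x\in[0,1]^{V_I}}\ \sum_{R\in\mathcal R}\max_{u\in R}x_u+\sum_{R\in\mathcal B}\Big(1-\sum_{u\in R}x_u\Big)^+.\tag{3}
$$
It becomes a linear program after adding one variable per sample. Indicator vectors show that $\mathrm{LP}\le c(S)$ for every $S$.

Fix an optimal $x$ and write $S_\theta=\{u:x_u\ge\theta\}$. Let $S_{\rm round}$ minimize $c(S_\theta)$ over $\theta\in(0,1]$. There are at most $k+1$ sets to compare.

**Lemma 3.** *For every $\mu\ge1$,*
$$
c(S_{\rm round})\le\mu\,\mathrm{LP}+\sum_{R\in\mathcal B:\ R\cap S_{1/\mu}=\emptyset}\varphi_\mu(|R|).
$$

*Proof.* Choose $\theta$ uniformly from $(0,1/\mu]$. For a sample $R$, write $M=\max_{u\in R}x_u$ and $r=|R|$.

A red sample meets $S_\theta$ with probability at most $\mu M$. A blue sample that meets $S_{1/\mu}$ is never missed. Any other blue sample has $M<1/\mu$ and is missed with probability $1-\mu M$. Its term $y$ in (3) satisfies $y\ge1-rM$. We claim that
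$$
1-\mu M\le\mu y+\varphi_\mu(r).
$$

If $r\le\mu$, the right side is at least $\mu(1-rM)+r-\mu=r(1-\mu M)$, and $r\ge1$.

If $r>\mu$, then $y\ge y/r\ge1/r-M$. The right side is then at least $\mu/r-\mu M+1-\mu/r=1-\mu M$.

Summing over the samples bounds $\mathbb E_\theta\,c(S_\theta)$, and hence $c(S_{\rm round})$. ∎

### 3.3 Capped Spreading

This subsection and the next are deterministic. They use only that there are at most $N$ samples and that each red sample has size at most $\Delta$. Let $D\le\Delta$ be the largest size of a red sample, with $D=1$ if $\mathcal R$ is empty. Let $\Gamma(u)$ be the collection of red samples containing $u$.

The basic step moves mass from nodes to red samples and back. Any red sample that would receive too much mass is set aside.

> **Algorithm 1: Spread$(f,B)$**
>
> **Input:** $f:V_I\to\mathbb Q_{\ge0}$ with $\|f\|_1\le1$, and $B>0$.
>
> 1. Set $Q=\emptyset$. For the current $Q$ and each $R\in\mathcal R\setminus Q$, define $w(R)=\sum_{u\in R}f(u)/|\Gamma(u)\setminus Q|$.
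> 2. While some $R\notin Q$ has $w(R)>1/B$, add one such $R$ to $Q$ and recompute $w$.
> 3. Return $Q$ and the function $f'(u)=\sum_{R\in\Gamma(u)\setminus Q}w(R)/|R|$.

**Lemma 4.** *The output satisfies $|Q|\le LB$ and $\|f'\|_1\le1$.*

*Proof.* The potential $\sum_uf(u)H(|\Gamma(u)\setminus Q|)$ is nonnegative and initially at most $L$. Adding $R$ to $Q$ lowers it by exactly $w(R)>1/B$. This bounds $|Q|$. Also, $\|f'\|_1=\sum_{R\notin Q}w(R)\le\|f\|_1$. ∎

We repeat this step from several starting points. After each step we record the nodes that would be cheap if $Q$ were already paid for.

> **Algorithm 2: Candidates**
>
> 1. Set $\mathcal W=\{W_0\}$, where $W_0=\{u:\Gamma(u)=\emptyset\}$.
> 2. The *starts* $(f,p,\sigma)$ are $(\mathbf 1_{\{u\}},1,1)$ for $u\in V_I$, and $(\mathbf 1_{V_I}/k,\ h/k,\ h)$ for $h=1,\dots,k$.
> 3. For every integer $a\in[1,k+1]$, every power of two $\gamma\in[1/k,2N]$, and every start, repeat the following $2k$ times:
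>    - $(Q,f)\leftarrow\text{Spread}(f,4a\gamma\sigma)$;
>    - add $W=\{u:|\Gamma(u)\setminus Q|\le8a\gamma\}$ to $\mathcal W$;
>    - $(p,\sigma)\leftarrow(ap/D,\ ap\sigma)$.
> 4. Return $\mathcal W$.

To analyze this procedure, we first find a part of a cheap source set that shares its red samples evenly.

**Lemma 5 (Sharing).** *Let $Y\subseteq V_I$ be nonempty with $\rho(Y)\le\gamma|Y|$, and let $a\ge1$. There are a nonempty $X\subseteq Y$ and numbers $z(u,R)\in[0,1]$, for $u\in X$ and $R\in\Gamma(u)$, such that*
$$
\sum_{R\in\Gamma(u)}z(u,R)\le4a\gamma\quad(u\in X),\qquad
\sum_{u\in R\cap X}z(u,R)=\min\{4a,|R\cap X|\}\quad(R\in\mathcal R).
$$

*Proof.* Define $\psi(Z)=\sum_{R\in\mathcal R}\min\{4a,|R\cap Z|\}$. Choose a nonempty $X\subseteq Y$ minimizing $t=\psi(X)/|X|$. Then $t\le4a\rho(Y)/|Y|\le4a\gamma$.

Build a flow network with three kinds of arcs: from the origin to each $u\in X$ with capacity $t$, from $u$ to each $R\in\Gamma(u)$ with capacity 1, and from each $R$ to the sink with capacity $4a$. Among cuts whose origin side meets $X$ in $Z$, the cheapest has capacity
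$$
t|X\setminus Z|+\psi(Z)\ge t|X|.
$$
So there is a flow of value $t|X|=\psi(X)$.

Each $R$ carries at most $\min\{4a,|R\cap X|\}$. These bounds sum to $\psi(X)$, so all of them are attained. Let $z$ be the flow on the middle arcs. ∎

Fix such $X$ and $z$. Call $R$ *shared* if $|R\cap X|\ge4a$. If $R$ is not shared, then $z(u,R)=1$ for every $u\in R\cap X$. Therefore
$$
\text{each }u\in X\text{ lies in at most }4a\gamma\text{ unshared red samples.}\tag{4}
$$

Call $f$ *$(p,\sigma)$-wide*, for $p,\sigma>0$, if there is a function $g$ supported on $X$ with
$$
0\le g\le f,\qquad\|g\|_1\ge p,\qquad\|g\|_\infty\le p/\sigma.
$$
This is possible only if $\sigma\le|X|$.

**Lemma 6 (Growth).** *Suppose $\|f\|_1\le1$ and $f$ is $(p,\sigma)$-wide. Let $(Q,f')=\mathrm{Spread}(f,4a\gamma\sigma)$ and $W=\{u:|\Gamma(u)\setminus Q|\le8a\gamma\}$. Then $|W\cap X|\ge\sigma/2$, or $f'$ is $(ap/D,\ ap\sigma)$-wide.*

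*Proof.* Let $g$ witness that $f$ is wide, and suppose $|W\cap X|<\sigma/2$. Then $g$ has mass at least $p/2$ on $X\setminus W$. For $R\notin Q$, put
$$
w_g(R)=\sum_{u\in R}\frac{g(u)}{|\Gamma(u)\setminus Q|}\ \le\ w(R)\ \le\ \frac1{4a\gamma\sigma}.
$$
By (4), for each $u\in X\setminus W$ at least half of the samples in $\Gamma(u)\setminus Q$ are shared. Hence
$$
\sum_{R\notin Q,\ R\text{ shared}}w_g(R)\ge p/4.
$$

Let $g'$ vanish outside $X$, and for $u\in X$ set
$$
g'(u)=\frac1D\sum_{R\in\Gamma(u)\setminus Q,\ R\text{ shared}}z(u,R)\,w_g(R).
$$
We have $g'\le f'$, because $z\le1$, $w_g\le w$ and $|R|\le D$. The two properties in Lemma 5 give
$$
\|g'\|_1\ge\frac{4a}D\cdot\frac p4=\frac{ap}D,\qquad
\|g'\|_\infty\le\frac1D\cdot\frac{4a\gamma}{4a\gamma\sigma}=\frac{ap/D}{ap\sigma}.
$$
Thus $g'$ is the required witness. ∎

The width cannot grow beyond $|X|$. For a large enough $a$, some step must therefore produce a useful candidate.

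**Lemma 7.** *For every nonempty $Y\subseteq V_I$ with $|Y|\le s$, there is a $W\in\mathcal W$ meeting $Y$ such that*
$$
\rho(Z)\le64L\Psi\,\frac{|W\cap Y|}{|Y|}\,\rho(Y)\qquad\text{for all }Z\subseteq W\text{ with }|Z|\le|W\cap Y|.
$$

*Proof.* If $\rho(Y)=0$, take $W_0$. Otherwise choose a power of two $\gamma$ with
$$
\rho(Y)/|Y|\le\gamma<2\rho(Y)/|Y|,
$$
and put $a=\lfloor\Psi\rfloor+1$. From (1) we have $1\le\Psi\le s\le k$. So $\Psi<a\le2\Psi$, and Algorithm 2 tries the pair $(a,\gamma)$. For the index $j$ attaining the minimum in (1),
$$
a^{\binom{j+1}2}>\min\{s,k/a\}\,\Delta^{\binom j2}.\tag{5}
$$

Take $X$ from Lemma 5. We show that some step has $|W\cap X|\ge\sigma/2$.

*Case $|X|>k/a$.* Use the uniform start with $h=|X|$. It is $(h/k,h)$-wide, with witness $\mathbf 1_X/k$. If the first step had $|W\cap X|<\sigma/2$, Lemma 6 would give width $ah^2/k>|X|$, which is impossible.

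*Case $|X|\le k/a$.* Start from a node of $X$. This start is $(1,1)$-wide. After $i$ steps the parameters are
$$
p_i=(a/D)^i,\qquad\sigma_i=\prod_{l<i}ap_l=a^{\binom{i+1}2}\big/D^{\binom i2}.
$$
If each of the first $j$ steps had $|W\cap X|<\sigma/2$, Lemma 6 would give a $(p_j,\sigma_j)$-wide function. But (5) gives $\sigma_j>\min\{s,k/a\}\ge|X|$, which is again impossible.

At the step just found, $0<\sigma\le2|W\cap Y|$. By Lemma 4, every $Z$ as in the statement satisfies
$$
\rho(Z)\le|Q|+8a\gamma|Z|\le4a\gamma\sigma L+8a\gamma|W\cap Y|\le16La\gamma\,|W\cap Y|.
$$
Now substitute $a\le2\Psi$ and $\gamma<2\rho(Y)/|Y|$. ∎

### 3.4 Covering with Candidates

The greedy algorithm for maximum coverage picks $h$ nodes that meet at least a $1-1/e$ fraction of the samples met by the best $h$ nodes [22]. We run it inside each candidate.

> **Algorithm 3: Cover**
>
> 1. Compute $\mathcal W$, and set $S_0=\emptyset$.
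> 2. Given $S_t$, consider every $W\in\mathcal W$ and $1\le h\le|W|$. Greedily pick a set $Z$ of $h$ nodes of $W$ to meet the blue samples missed by $S_t$.
> 3. If none of these sets lowers $b$, stop. Otherwise, among those that do, choose $Z$ minimizing $\rho(Z)/(b(S_t)-b(S_t\cup Z))$. Set $S_{t+1}=S_t\cup Z$ and go to Step 2.
>
> **Output:** the iterate $S_{\rm cover}$ of least cost $c$.

**Theorem 2.** *For every $S\subseteq V_I$ with $|S|\le s$, some iterate satisfies*
$$
b(S_t)\le2b(S)\qquad\text{and}\qquad\rho(S_t)\le256L^3\Psi\,\rho(S).
$$
*In particular, $c(S_{\rm cover})\le256L^3\Psi\,c(S)$.*

*Proof.* Put $Y_1=S$. While $Y_i$ is nonempty, let $W_i$ be the candidate given by Lemma 7, and set $T_i=W_i\cap Y_i$ and $Y_{i+1}=Y_i\setminus T_i$. The sets $T_i$ partition $S$. Any $|T_i|$ nodes of $W_i$ meet at most
$$
r_i=64L\Psi\,\rho(S)\,|T_i|/|Y_i|
$$
red samples. Since $\sum_i|T_i|/|Y_i|\le H(|S|)\le L$, we have $\sum_ir_i\le\Pi$, where $\Pi=64L^2\Psi\rho(S)$.

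Write $b_t=b(S_t)$, and suppose $b_t>2b(S)$. Then $S$ meets more than half of the $b_t$ blue samples missed by $S_t$. Let $n_i$ be the number of these samples met by $T_i$, so that $\sum_in_i>b_t/2$. Some $i$ therefore has $n_i>0$ and $r_i/n_i\le2\Pi/b_t$.

For $W=W_i$ and $h=|T_i|$, Step 2 finds a set that meets at least $n_i/2$ of the missed samples and at most $r_i$ red samples. So the algorithm continues, and the set it chooses satisfies
$$
\rho(Z)\le4\Pi\,\frac{b_t-b_{t+1}}{b_t}.
$$
Sum this inequality up to the first $t$ with $b_t\le2b(S)$. We get $\rho(S_t)\le4\Pi H(N)\le4\Pi L$. ∎

### 3.5 RAS Approximation Algorithm

The sample is doubled until its cost is large, following [23, 1]. We apply the stopping test to LP, which bounds the costs of all source sets from below.

> **Algorithm 4: RAS**
>
> **Input:** an ISI instance and $\epsilon,\delta\in(0,1)$.
>
> 1. Set $\eta=\epsilon/20$.
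> 2. For $i=1,2,\dots$, draw $N=2^i$ fresh samples, set $K=k+i+\lceil\ln(6/\delta)\rceil$, and solve (3). Stop at the first round with $\mathrm{LP}\ge K/\eta^2$.
> 3. On the last sample, compute $S_{\rm round}$ and $S_{\rm cover}$. Return the one of smaller cost $c$ as $\hat S$.

## 4. Algorithm Analysis

### 4.1 Approximation Guarantee

We first show that every round represents all source sets accurately (Lemma 8). We then bound the final sample size (Lemma 9) and derive the ratio (Theorem 3). Write $\xi=(1+\eta)/(1-\eta)$.

**Lemma 8.** *With probability at least $1-\delta$, every round satisfies*
$$
\Big|c(S)-\frac NnF(S)\Big|\le\eta\,\frac NnF(S)+\frac K\eta\qquad\text{for all }S\subseteq V_I,\tag{6}
$$
$$
c(S_{\rm round})\le\xi\lambda\,(\mathrm{LP}+2K/\eta).\tag{7}
$$

*Proof.* Let $A$ be a sum of independent $[0,1]$-valued variables. Then $\mathbb Ee^{\pm\eta A}\le\exp((\pm\eta+\eta^2)\mathbb EA)$. By Markov's inequality,
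$$
|A-\mathbb EA|\le\eta\,\mathbb EA+K/\eta\tag{8}
$$
fails with probability at most $2e^{-K}$.

For each $S\subseteq V_I$, apply this to $c(S)$ and to the two sums
$$
P^\pm(S)=\frac1\lambda\sum_{R\in\mathcal B:\ R\cap S=\emptyset}\varphi_\lambda(|R|)^\pm.
$$
In each of these sums, each of the $N$ samples contributes a value in $[0,1]$. The total failure probability in round $i$ is at most $6\cdot2^ke^{-K}\le\delta e^{-i}$. These bounds add up to less than $\delta$. Assume from now on that no failure occurs. Then (6) follows from (2).

Put $\mu=\xi\lambda$. For all $r\ge1$,
$$
\varphi_\mu(r)\le\varphi_\lambda(r)^+-\xi\,\varphi_\lambda(r)^-.
$$
For $r\le\lambda$ this reads $r-\xi\lambda\le\xi(r-\lambda)$, which holds because $\xi\ge1$. For $r>\lambda$ it follows from $\varphi_\mu\le\varphi_\lambda$.

Lemma 2 gives $\mathbb EP^+(S)\le\mathbb EP^-(S)$. Using (8) and $\mu(1-\eta)=\lambda(1+\eta)$, we obtain
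$$
\begin{aligned}
\sum_{R\in\mathcal B:\ R\cap S=\emptyset}\varphi_\mu(|R|)
&\le\lambda P^+(S)-\mu P^-(S)\\
&\le\lambda(1+\eta)\big(\mathbb EP^+(S)-\mathbb EP^-(S)\big)+(\lambda+\mu)K/\eta\\
&\le2\mu K/\eta.
\end{aligned}
$$
This holds for all $S$ at once, so it holds for the sample-dependent set $S_{1/\mu}$. Lemma 3 now gives (7). ∎

**Lemma 9 (Stopping condition).** *Let $\chi=\lambda n/(\epsilon^2OPT)$. On the event of Lemma 8, RAS stops with*
$$
N=O\big(\chi\,(k+\log(\chi/\delta))\big).
$$

*Proof.* In a round that does not stop, (6) and (7) give
$$
(1-\eta)\frac NnOPT-\frac K\eta\ \le\ c(S_{\rm round})\ \le\ \xi\lambda\Big(\frac K{\eta^2}+\frac{2K}\eta\Big).
$$
Since $\eta\le1/20$, this implies
$$
N\le\frac{2\lambda nK}{\eta^2OPT}=800\chi\big(k+\log_2N+\lceil\ln(6/\delta)\rceil\big).
$$
Also $\chi\ge1$, because $OPT\le F(\emptyset)=k$. So every such round obeys the stated bound, and the final round only doubles $N$. ∎

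**Theorem 3.** *Consider an ISI instance with independent arc delays and $OPT>0$. With probability at least $1-\delta$, RAS returns a set $\hat S$ with*
$$
F(\hat S)\le(1+\epsilon)\min\{\lambda,\ 256L^3\Psi\}\cdot OPT.
$$
*Here $\Psi$ is defined by (1), $L=1+\ln(N+k)$, and $N$ is bounded as in Lemma 9.*

*Proof.* Assume the event of Lemma 8 and consider the final round. Every $S$ satisfies $K/\eta\le\eta\,\mathrm{LP}\le\eta\,c(S)$. Hence (6) yields
$$
\xi^{-1}c(S)\le\frac NnF(S)\le\xi\,c(S).
$$
It follows that $F(\hat S)/OPT\le\xi^2c(\hat S)/c(S^*)$.

By (7),
$$
c(\hat S)\le\xi\lambda(1+2\eta)\,\mathrm{LP}\le\xi^2\lambda\,c(S^*).
$$
By Theorem 2 with $S=S^*$, we also have $c(\hat S)\le256L^3\Psi\,c(S^*)$. Finally, $\xi^4\le e^{\epsilon/2}\le1+\epsilon$. ∎

### 4.2 Time Complexity

**Theorem 4.** *On the event of Lemma 8, RAS runs in time polynomial in $n$, $1/\epsilon$, $\log(1/\delta)$ and $1/OPT$.*

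*Proof.* By Lemma 9, it suffices to bound the work by a polynomial in $n$ and $N$. Each sample takes one shortest-path computation, and each round solves one linear program with $O(k+N)$ variables.

Algorithm 2 calls Spread $O(k^3L)$ times, and each call adds at most $N$ samples to $Q$. Exact arithmetic suffices. After $i\le2k$ steps, the values of $f$ lie in $[0,1]$ and have common denominator $k(N!\,k!)^i$. The parameters $p$ and $\sigma$ have $O(k^2\log(k+1))$ bits.

Algorithm 3 adds a new node in every iteration, so it has at most $k$ iterations. Each makes at most $k|\mathcal W|$ greedy calls. ∎

The instances in Theorem 1 have $OPT\ge1$, so RAS runs on them in polynomial time. The factor $\lambda$ in Theorem 3 is therefore optimal for every integer $\lambda\ge4$, unless NP $\subseteq$ BPP.

## 5. Comparison of Guarantees

**Typical versus maximum size.** Since $\lambda\le\Delta$, Theorem 3 improves the bound of [1] on every instance, and the gap can be unbounded. Consider IC with in-degrees at most $d$ and transmission probabilities in $(0,p]$, where $p<1$. Each $v\in V_I$ has $R(v)=\{v\}$ with probability at least $(1-p)^d$. Lemma 1 then gives $\lambda\le(1-p)^{-d}$, regardless of the network size. If the graph is strongly connected and $\tau=\infty$, the same instance has $\Delta=k$.

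**Large RR sets.** The second guarantee is useful even when $\lambda=\Delta$.

**Corollary 1.** *If $\Delta=k^\alpha\ge2$, then $\Psi\le\Delta^{1-\alpha/2}$.*

*Proof.* Let $t=\lceil2/\alpha\rceil$ and $j=t-1$. Then $1\le j\le2\log_2k\le2k$. The second expression in (1) is $k$ raised to the power
$$
\alpha-\frac{t\alpha-1}{\binom t2+1}.
$$
This exponent is at most $\alpha-\alpha^2/2$ exactly when $(t\alpha-2)^2\le\alpha^2(t-2)$. For $t\ge3$ that follows from $0\le t\alpha-2<\alpha$. For $t=2$ we have $\alpha=1$, and both sides vanish. ∎

Taking $j=3$ gives $\Psi\le k^{(1+3\alpha)/7}$, which is polynomially below $k^{1/3}$ when $\alpha<4/9$. Table 2 gives further values.

**Table 2: Exponent of $k$ in the ratio, ignoring logarithmic factors. Smaller is better.**

| $\Delta$ | SISI [1] | Algorithm of [2] on the sample | RAS |
|---|---|---|---|
| $k^{1/5}$ | $1/5$ | $1/3$ | $41/230<0.179$ ($j=9$) |
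| $k^{1/4}$ | $1/4$ | $1/3$ | $25/116<0.216$ ($j=7$) |
| $k^{1/3}$ | $1/3$ | $1/3$ | $13/48<0.271$ ($j=5$) |
| $k^{2/5}$ | $2/5$ | $1/3$ | $17/55<0.310$ ($j=4$) |

**Red-Blue Set Cover.** This problem asks for sets that cover every blue element and as few red elements as possible.

**Corollary 2.** *Consider a feasible Red-Blue Set Cover instance with $k$ sets and $N$ elements, in which each red element lies in at most $\Delta$ sets. A deterministic polynomial-time algorithm achieves ratio $O(\Psi\log^3(N+k))$, where $s\ge1$ bounds the number of sets in some optimal cover. Blue frequencies are unrestricted.*

*Proof.* Treat the sets as nodes, and represent each element by the collection of sets containing it. An optimal cover $S$ has $b(S)=0$. By Theorem 2, some iterate of Algorithm 3 has $b(S_t)=0$ and $\rho(S_t)\le256L^3\Psi\rho(S)$. This is the last iterate, and we return it. The running time was bounded in the proof of Theorem 4. ∎

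## 6. Discussion and Conclusion

The maximum RR-set size overstates the difficulty of ISI in two ways. Under independent delays it can be replaced by the typical size $\lambda$, and the resulting factor is optimal for integers $\lambda\ge4$ unless NP $\subseteq$ BPP. When $\Delta$ is a fixed power of $k$, its exponent can also be lowered.

Independence of the delays enters only through Lemma 2, so the sample-level guarantee of Theorem 2 applies to any model described by RR sets. RAS does more work than SISI, and we have not evaluated it experimentally. Whether the exponent in (1) is optimal remains open.
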